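# Limits of Certifying Fairness Transferability Subject to Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

How tight can a bound on transferred unfairness be if it must be justified by source data? Chen, Raab, Wang and Liu bound a policy's violation of equal opportunity under bounded covariate shift, taking the source distribution as known. We determine how closely any such bound can approach the true worst case when the source is only sampled. For $\chi^2$-bounded shifts, $k$ feature values, $n$ labelled examples and $m$ unlabelled examples, the minimax slack has order

$$
\min\Big\{1,\ \frac1{\sqrt n}+\frac{k}{(n+m)\log k}+\frac{\log^2\big(1+\sqrt{k\log k/n}\big)}{\log^2k}\Big\}
$$

for all $n,m,k$. When the feature distribution is known, we also identify the best certifiable value itself. It is a step function of $\log n/\log k$ that can drop only at $1/2,2/3,3/4,\dots$. On the first step, and at every sample size if features are continuous, it equals the bound that holds with no covariate shift assumption. It can be close to one when the true worst case is close to zero.

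## 1 Introduction

A policy that is fair on a *source* distribution need not be fair on a nearby *target* distribution. Chen et al. [1] measure this risk by the *supremal disparity* $v$, the largest fairness violation permitted by a shift budget for each group. Their bounds for demographic parity depend on the source through a few entries of the confusion matrix, which are easy to estimate.

Their bound for equal opportunity under covariate shift [1, Theorem 4.3] needs more: the extreme true positive rates of each group. They bound these geometrically, and leave open the gain from requiring the target density to be nonnegative [1, Appendix D]. The extreme rates depend on the whole function $x\mapsto\Pr(Y=1\mid X=x,G=g)$, which an auditor does not know.

We ask how far such bounds can be improved while remaining valid. Our primary result is a lower bound for every procedure, with an upper bound that matches it up to constants.

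### 1.1 Related Work

**Fairness certificates.** Rezaei et al. [2] train fair predictors under covariate shift. Kang et al. [3] and Ehyaei et al. [4] certify fairness over Hellinger and Wasserstein neighborhoods, respectively. These works construct particular guarantees. To our knowledge, the best guarantee obtainable from samples has not been determined for equal opportunity under covariate shift.

**Worst-case risk under covariate shift.** Duchi et al. [5] give dual formulas related to our Lemma 3.1. They observe that allowing joint shifts of $(X,Y)$ is conservative, and prove that robust training suffers a curse of dimensionality. Li et al. [6] evaluate worst-case risk with an error governed by the quality of a fitted regression. We make no modelling assumption, and show exactly when the conservative answer is the best one available.

**Distribution-free inference.** Barber [7] shows that confidence intervals for a binary regression function cannot shrink when features are continuous. Lee and Barber [8] find a transition at $n\asymp\sqrt k$ for discrete features. Theorem 5.1 adapts Barber's idea. In our problem, $\sqrt k$ is the first of infinitely many thresholds.

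**Functional estimation.** We use the methods of moment matching and polynomial approximation [9–13]. The closest rates are those for learning the biases of $k$ coins, each tossed $T$ times [14, 15]. There the Wasserstein error is $1/T$ for $T\lesssim\log k$, and $1/\sqrt{T\log k}$ over a range of larger $T$. We allow unequal, unknown masses and fewer than one label per feature value, and our smoother functional has a faster rate. Kong and Valiant [16] obtain sublinear sample sizes with accuracy-dependent exponents for estimating the error of the best linear predictor.

### 1.2 Our Contributions

We determine the minimax slack jointly in $n$, $m$ and $k$, with no logarithmic gap (Theorem 3.2). The lower bound embeds testing problems at the point where the nonnegativity constraint begins to bind. The upper bound uses a polynomial approximation with separate degrees for labelled and unlabelled data.

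We then find the exact limiting value of the best certificate (Theorem 4.2), show that infinitely many of its steps are strict (Proposition 4.4), and treat continuous features (Theorem 5.1).

## 2 Formulation

*Appendix A collects notation and cited facts. Proofs are in Appendix B.*

### 2.1 Supremal Disparity

There are two groups $g,h$, a binary label $Y$, and a known deterministic policy $t:\mathcal X\to\{0,1\}$. Within a group, the source $\mathcal S$ has feature distribution $p$ and regression function $s(x)=\Pr(Y=1\mid X=x)$. We omit the group index when possible.

As in [1, Section 4.1], a covariate shift is measured by the variance of its reweighting coefficient, which is its $\chi^2$-divergence. For a budget $B\in(0,1)$, let

$$
\Omega=\{\omega:\mathcal X\to[0,\infty)\ :\ \mathbb E\omega=1,\ \operatorname{Var}\omega\le B\}.
$$

Let $l$ and $u$ be the infimum and supremum over $\Omega$ of the target true positive rate $\mathbb E[\omega st]/\mathbb E[\omega s]$. The groups shift separately, so the supremal violation of equal opportunity is

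$$
v(\mathcal S)=\max\{u_g-l_h,\ u_h-l_g\}.
$$

This is the bound of [1, Theorem 4.3] with its best possible inputs.

**Assumption 2.1.** Put $\rho=B/(1+B)$ and fix $0<\kappa\le(\sqrt B-B)/8$. In both groups,

$$
\mathbb E[st]\ge\rho+\kappa,\qquad \mathbb E[s(1-t)]\ge\rho+\kappa .
$$

We call such sources *admissible*, and *strictly admissible* if the inequalities are strict. The assumption says that no shift within budget, even a joint shift of $(X,Y)$, can erase all true positives or all false negatives. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $B$ and $\kappa$.

### 2.2 Certificates

Unless stated otherwise, $\mathcal X$ has $k\ge2$ accepted and $k$ rejected values. For each group, the auditor sees $n\ge1$ labelled and $m\ge0$ unlabelled independent source examples. We write $m=\infty$ when the feature distributions are known.

**Definition 2.2.** A *certificate* $\hat v$ is a possibly randomized function of the data. It is *valid* if $\Pr_{\mathcal S}(\hat v\ge v(\mathcal S))\ge0.9$ for every admissible $\mathcal S$. It has *slack* $\varepsilon$ if, for every admissible $\mathcal S$,

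$$
\Pr_{\mathcal S}\big(v(\mathcal S)\le\hat v\le v(\mathcal S)+\varepsilon\big)\ge0.9 .
$$

The infimum of attainable slacks is $\varepsilon^\star(n,m,k)$.

## 3 General Bounds

### 3.1 A Dual Form

For one group, write $u=1/(1+r)$ and define

$$
J(\theta,\tau)=\mathbb E\big[t(1+\theta\tau s)^2+(1-t)(1-\theta s)_+^2\big],\qquad
\mathcal K=[\rho/2,\kappa^{-2}]\times[0,2/\kappa].
$$

**Lemma 3.1.** *For an admissible source:*

1. *If $\theta,\tau\ge0$ and $J(\theta,\tau)\le1-\rho$, then $\tau\le r$.*
2. *There is $\theta$ with $(\theta,r)\in\mathcal K$ and $J(\theta,r)\le1-\rho$.*
3. *If $|\hat J-J|\le\delta$ on $\mathcal K$, then $\hat r=\sup\{\tau:(\theta,\tau)\in\mathcal K,\ \hat J(\theta,\tau)\le1-\rho+\delta\}$ satisfies $r\le\hat r\le r+2\delta/(\rho\kappa)$.*

*Replacing $t$ by $1-t$ gives the same statements for $1-l$ in place of $u$.*

The positive part in $J$ comes from the constraint $\omega\ge0$.

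Call the pair $\mu=(\mu_g,\mu_h)$ of laws of $(t(X),s(X))$ the *profile* of the source. By the lemma, $v$ depends only on the profile. The integrands in $J$ are uniformly Lipschitz on $\mathcal K$, so part 3 also shows that $v$ is weakly continuous on the compact set of admissible profiles.

### 3.2 The Minimax Slack

**Theorem 3.2.** *For all $n\ge1$, $0\le m\le\infty$ and $k\ge2$, we have $\varepsilon^\star(n,m,k)\asymp\min\{1,\epsilon\}$, where*

$$
\epsilon=\frac1{\sqrt n}+\frac{k}{(n+m)\log k}+\frac{\log^2\big(1+\sqrt{k\log k/n}\big)}{\log^2k}. \tag{1}
$$

The first term is ordinary sampling error. The second is the cost of not knowing the feature distribution. The third comes from seeing each feature value with only a few labels, and unlabelled data cannot reduce it. Solving (1) for the sample sizes gives the following.

**Corollary 3.3.** *Let the required slack $\varepsilon$ be at most a sufficiently small constant.*

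1. *Without unlabelled data, order $k/(\varepsilon\log k)+\varepsilon^{-2}$ labels are necessary and sufficient.*
2. *With known feature distributions, fixed $\varepsilon$ and $k\to\infty$, the number of labels needed is $k^{1-\Theta(\sqrt\varepsilon)}$.*
3. *If $\varepsilon\le1/\log^2k$, unlabelled data save at most a constant factor in labels.*

## 4 Known Feature Distributions

When $m=\infty$ and $n=k^\alpha$ with $\alpha<1$, the minimax slack does not vanish. We now identify the value that can be certified.

### 4.1 A Staircase of Bounds

**Definition 4.1.** For $L\ge1$, write $\nu\sim_L\mu$ if the two profiles agree on $\mathbb E[\mathbf 1\{t=i\}s^j]$ for both groups, $i\in\{0,1\}$ and $0\le j\le L$. Let

$$
v_L(\mu)=\max_{\nu\sim_L\mu}v(\nu).
$$

Then $v_1\ge v_2\ge\dots\ge v$.

**Theorem 4.2.** *Fix $L\ge1$ and a strictly admissible profile $\mu$. Let $m=\infty$ and $k\to\infty$.*

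1. *If $n/k^{1-1/L}\to\infty$, there are valid certificates, not depending on $\mu$, such that $\hat v\le v_L(\mu)+o_P(1)$ along every sequence of admissible sources whose profiles tend to $\mu$.*
2. *If $n/k^{1-1/(L+1)}\to0$, then for any valid certificates there is such a sequence of sources along which $\hat v\ge v_L(\mu)-o(1)$ with probability at least $0.9-o(1)$.*

| Labels | Best certifiable value |
|---|---|
| $1\ll n\ll k^{1/2}$ | $v_1$ |
| $k^{1/2}\ll n\ll k^{2/3}$ | $v_2$ |
| $k^{2/3}\ll n\ll k^{3/4}$ | $v_3$ |

For example, going from $k^{0.51}$ to $k^{0.66}$ labels does not improve the limiting guarantee.

### 4.2 The Steps

**Proposition 4.3.** *For an admissible source, $v_1$ is the supremal disparity over all shifts of $(X,Y)$ with $\chi^2$-divergence at most $B$ in each group. It is obtained by replacing $l,u$ with*

$$
\beta\mp\sqrt{\frac{B\,\beta(1-\beta)}{q-B(1-q)}},\qquad q=\mathbb Es,\quad\beta=\mathbb E[st]/q. \tag{2}
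$$

On the first step, then, the covariate shift assumption cannot be used.

**Proposition 4.4.** *Over admissible profiles, $\sup_\mu\big(v_L(\mu)-v(\mu)\big)\asymp L^{-2}$. The bound obtained by dropping $\omega\ge0$ from $\Omega$ is always at least $v_2$.*

It follows that infinitely many steps are strict. A bound that ignores nonnegativity is already matched with $n\gg\sqrt k$ labels. All later steps, and the nearly linear label cost in Corollary 3.3(2), are due to that constraint.

## 5 Continuous Features

With continuous features, the first step persists at every sample size and for each individual source.

**Theorem 5.1.** *Let $\mathcal X$ be a Euclidean space and $t$ a Borel policy. Let $\mathcal S$ be strictly admissible, with atomless feature distributions. For all $n$ and $m\le\infty$, every valid certificate satisfies*

$$
\Pr_{\mathcal S}\big(\hat v\ge v_1(\mathcal S)\big)\ge0.9 .
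$$

Formula (2) uses only the confusion matrix, so $v_1$ can be certified to within $O(n^{-1/2})$. Improving on it requires a restriction on the possible regression functions.

## 6 Comparisons on a Synthetic Source

Suppose the policy accepts half of each group and $s\equiv q$. Equal opportunity holds exactly on the source. The true positive rate equals the acceptance rate under every covariate shift, so

$$
v=\sqrt B,\qquad v_1=\sqrt{\frac{B}{q-B(1-q)}} .
$$

For $B=0.01$, $q=0.025$ and $\kappa=0.002$, the true worst case is $0.1$. With continuous features, every valid certificate exceeds $0.8$ with probability at least $0.9$, however large the sample. Taking $B$ small, $\kappa\downarrow0$ and $q\downarrow2\rho$ makes $v_1-v$ arbitrarily close to one.

Demographic parity has no such gap. Averaging $\omega$ within the accepted and rejected regions shows that its supremal violation depends only on the source acceptance rates.

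## 7 Conclusion and Discussion

Formula (2) needs only a confusion matrix, while the exact value $v$ needs the full profile. We have determined how much data is required to move from one to the other. The answer depends on how often the same feature value is labelled repeatedly.

Our results concern two groups, deterministic policies and the $\chi^2$-divergence. They do not cover the $s$-weighted $L^2$ distance of [1, Appendix D]. We have not optimized the dependence on $B$ and $\kappa$.

## A Notation and Standard Facts

Write $\ell=\log k$ and $\psi(y)=\log^2(1+\sqrt y)$. The last term of (1) is $\psi(k\ell/n)/\ell^2$. The derivative $\psi'(y)=\log(1+\sqrt y)/(\sqrt y(1+\sqrt y))$ is positive and decreasing, so $\psi$ is increasing and concave. Also $\psi(y)\asymp y$ for $y\le1$, and $\psi(y)\asymp\log^2(ey)$ for $y\ge1$.

Call $\phi:\mathbb R\to\mathbb R$ *regular* if $|\phi(0)|$, $|\phi'(0)|$ and the Lipschitz constant of $\phi'$ are at most $C$.

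**(F1) Jackson's theorem [17].** A function on $[-1,1]$ or $[-1,1]^2$ with $1$-Lipschitz gradient is uniformly within $C/D^2$ of a polynomial of total degree at most $D$. For every $d\ge0$ there is an even probability density on $[-\pi,\pi]$, the Jackson kernel, that is a trigonometric polynomial of degree at most $d$ and has second moment at most $C/(d+1)^2$.

**(F2) Coefficients.** A polynomial of degree at most $D$ bounded by $1$ on $[0,1]$ has absolute coefficient sum at most $C6^D$. Indeed, its coefficients in the Chebyshev basis $T_j(2x-1)$ are at most $2$, and $T_j(2x-1)$ has absolute coefficient sum $T_j(3)\le6^j$. In two variables the bound is $C36^D$.

**(F3) Poisson variables.** If $V\sim\mathrm{Poi}(\lambda)$, its falling factorials satisfy

$$
\mathbb E(V)_j=\lambda^j,\qquad \mathbb E(V)_j^2=\lambda^j\,\mathbb E(V+j)_j\le\lambda^j(\lambda+j)^j .
$$

Also $\Pr(V\le\lambda/2)\le e^{-\lambda/8}$, and $\Pr(V\ge x)\le e^{-x/6}$ for $x\ge2\lambda$.

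**(F4) Support size [11, 13].** For large $k$, at least $ck/\log k$ samples are needed to estimate within $k/10$, with probability $0.9$, the support size of every distribution on $\mathbb N$ whose nonzero masses are at least $1/k$.

## B Omitted Proofs

### B.1 Proof of Lemma 3.1

If $Z\in[0,1]$ has mean $z\ge\rho+\kappa$ and $\omega\in\Omega$, Cauchy–Schwarz gives

$$
\mathbb E[\omega Z]\ge z-\sqrt{Bz(1-z)}=\frac{(1+B)z(z-\rho)}{z+\sqrt{Bz(1-z)}}\ge\frac\kappa2 . \tag{3}
$$

Hence $r=\inf_\Omega\mathbb E[\omega s(1-t)]/\mathbb E[\omega st]$ lies in $[\kappa/2,2/\kappa]$. Put $f=s(\tau t-(1-t))$ and $W=(1+\theta f)_+$, so that $J=\mathbb EW^2$.

*Part 1.* Here $\theta>0$, since $J(0,\tau)=1$. For every $\omega\in\Omega$,

$$
1+\theta\,\mathbb E[\omega f]\le\mathbb E[\omega W]\le\sqrt{(1+B)J}\le1 .
$$

So $\mathbb E[\omega f]\le0$ throughout $\Omega$, which means $\tau\le r$.

*Part 2.* Let $0<\tau<r$. Then $\mathbb E[\omega f]<0$ throughout $\Omega$, and in particular $\mathbb Ef<0$. The function $J(\cdot,\tau)$ is convex and differentiable, decreases at $0$, and tends to infinity. It therefore has a minimizer $\theta>0$.

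At this minimizer $\mathbb E[Wf]=0$, so $\mathbb EW=\mathbb EW^2=J>0$. The weight $\omega=W/J$ is nonnegative, has mean one and satisfies $\mathbb E[\omega f]=0$. It cannot lie in $\Omega$, so its second moment $1/J$ exceeds $1+B$. Thus $J<1-\rho$.

The inequalities $J\ge1-2\theta$ and $J\ge2\theta\tau\kappa$ give $\rho/2\le\theta\le1/(2\tau\kappa)$. Let $\tau\uparrow r$ and take a convergent subsequence of minimizers.

*Part 3.* Part 2 gives $\hat r\ge r$. On $\mathcal K$ we have $\partial_\tau J\ge2\theta\,\mathbb E[st]\ge\rho\kappa$. By part 1, $J(\theta,\tau)\le1-\rho+2\delta$ therefore implies $\tau-2\delta/(\rho\kappa)\le r$. ∎

### B.2 Proof of Theorem 3.2: Lower Bound

**Lemma B.1.** *For each $D\ge1$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments through order $D$ and*

$$
E_D:=\mathbb E_{\pi_1}\zeta_+^2-\mathbb E_{\pi_0}\zeta_+^2\ge c/D^2 .
$$

*Proof.* This is classical, and we include a short argument. By Hahn–Banach duality, it suffices to show that $\zeta_+^2$ is at uniform distance at least $c/D^2$ from the polynomials of degree at most $D$.

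Put $w=1/(16D)$, and suppose such a polynomial $P$ is within $w^2/8$. Set

$$
Q(x)=\big(P(x+w)-2P(x)+P(x-w)\big)/w^2 .
$$

The same difference quotient of $x_+^2$ lies in $[0,2]$, equals $0$ at $-w$ and equals $2$ at $w$. Hence $|Q|\le5/2$ on $[-1/2,1/2]$, and $Q(w)-Q(-w)\ge1$. Bernstein's inequality gives $|Q'|\le6D$ on $[-1/4,1/4]$. So $1\le12Dw=3/4$, a contradiction. ∎

Fix

$$
\sigma=\frac{3B+\sqrt B}{2(1+B)},\qquad s^*=\frac{\sigma(1+B)}{B+\sqrt B}.
$$

Then $\sigma,s^*\in(0,1)$ and $\sigma/2>\rho+\kappa$. A *block* is a distribution of labelled examples on rejected feature values. For a block, define $A_j=\mathbb E(1-s/s^*)_+^j$ for $j=1,2$.

**Lemma B.2.** *There is $\gamma_0>0$ with the following property. Given $\gamma\in(0,\gamma_0]$ and $\alpha_1,\alpha_2\in[0,1]$, any block can be given mass $\gamma$ in group $g$ and completed to a strictly admissible source, using one further rejected value and one accepted value. The completion does not depend on the block. There is a number $v^*$, also independent of the block, such that:*

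- *(i) if $A_2-\alpha_2>(A_1-\alpha_1)^2$, then $v>v^*$;*
- *(ii) if $A_2\le\alpha_2-\delta$ with $\delta>0$, then $v\le v^*-c\gamma\delta$.*

*Proof.* Choose $W_0<W_1$ to solve

$$
\frac{1-\gamma}2\,(W_0^j+W_1^j)+\gamma\alpha_j=1-\rho,\qquad j=1,2 .
$$

These equations prescribe the mean and variance of two points. At $\gamma=0$ the solution is $(1\mp\sqrt B)/(1+B)$, with $0<W_0<1<W_1$. For small $\gamma$ a solution exists and is close to this one, uniformly in $\alpha_1,\alpha_2$.

In group $g$, give mass $(1-\gamma)/2$ to the accepted value, with $s=1$. Give the same mass to the further rejected value, with $s=s^*(1-W_0)$. This number tends to $\sigma$ as $\gamma\to0$, so the group is strictly admissible for small $\gamma$. In group $h$, give these two values mass $1/2$ each, with $s=1$.

At $\gamma=0$, weights $\omega_1,\omega_0$ on the two values give true positive rate $\omega_1/(\omega_1+\sigma\omega_0)$ in $g$ and $\omega_1/(\omega_1+\omega_0)$ in $h$. Both weights are at least $1-\sqrt B>0$, so $u_g>u_h$ and $l_g>l_h$. By continuity, $v=u_g-l_h$ for every block once $\gamma_0$ is small.

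Put $\theta^*=1/s^*$, $\tau^*=s^*(W_1-1)$, $v^*=1/(1+\tau^*)-l_h$ and $\delta_j=A_j-\alpha_j$. At $(\theta^*,\tau^*)$, the variable $W$ of Section B.1 has $\mathbb EW^j=1-\rho+\gamma\delta_j$ in group $g$. Therefore, at this point,

$$
J=1-\rho+\gamma\delta_2,\qquad \theta^*\partial_\theta J=2\,\mathbb E[W^2-W]=2\gamma(\delta_2-\delta_1).
$$

The accepted value makes $J(\cdot,\tau^*)$ strongly convex, with modulus $(1-\gamma)(\tau^*)^2\ge c$. Hence

$$
\min_\theta J(\theta,\tau^*)\ge1-\rho+\gamma\delta_2-C\gamma^2(\delta_2-\delta_1)^2 .
$$

In case (i), $(\delta_2-\delta_1)^2\le4\delta_2$, so the right side exceeds $1-\rho$ for small $\gamma_0$. Since $J$ is nondecreasing in $\tau$, Lemma 3.1(2) gives $r<\tau^*$.

In case (ii), $\partial_\tau J\le C$ near $(\theta^*,\tau^*)$, so $J(\theta^*,\tau^*+c\gamma\delta)\le1-\rho$. Lemma 3.1(1) gives $r\ge\tau^*+c\gamma\delta$. ∎

Thus a certificate with slack below $c\gamma\delta$ distinguishes (i) from (ii) with probability $0.9$, by comparing $\hat v$ with $v^*$. We use this once for each term of (1). For bounded $k$ the first term dominates, so in the other two arguments we may assume $k$ is large. Put $k'=k-1$.

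**First term.** Take $\gamma=\gamma_0$ and a block with one value, where $s$ is either $s^*/2$ or $s^*/2+c/\sqrt n$. Let $\alpha_1=1/2$, and let $\alpha_2$ be midway between the two values of $A_2$. The first block satisfies (i), and the second satisfies (ii) with $\delta\asymp n^{-1/2}$. The feature distributions agree, and for small $c$ the laws of the data have Kullback–Leibler divergence below $0.1$. Pinsker's inequality rules out the test, so $\varepsilon^\star\ge c/\sqrt n$.

**Second term.** Let $m$ be finite. Let $Q$ be a distribution on $k'$ values whose nonzero masses are at least $1/k'$, and let $z(Q)$ be the fraction of values with zero mass. Define a block as follows. With probability $s^*$, draw $X\sim Q$ and set $Y=1$. Otherwise draw $X$ uniformly and set $Y=0$. Then $s\ge s^*$ on the support of $Q$ and $s=0$ elsewhere, so

$$
A_1=A_2=(1-s^*)\,z(Q).
$$

Take $\alpha_1=\alpha_2=(1-s^*)z_0$. A certificate with slack below $c\gamma$ then distinguishes $z(Q)>z_0$ from $z(Q)\le z_0-0.01$. Its input can be simulated with at most $\gamma(n+m)$ expected draws from $Q$.

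Run this test for $z_0=0,0.01,\dots,1$, taking the majority of a constant number of repetitions for each. By Markov's inequality, this estimates $z(Q)$ within $0.01$, with probability $0.95$, using at most $C\gamma(n+m)$ draws.

Now take any distribution on $\mathbb N$ with nonzero masses at least $1/k'$, and let $N\le k'$ be its support size. Let $Q$ be its image under a uniformly random map to the $k'$ values. Then $z(Q)$ has mean $(1-1/k')^N$ and, by bounded differences, variance at most $1/k'$. So $z(Q)=e^{-N/k'}+o_P(1)$, and our estimate determines $N$ within $k'/10$ with probability at least $0.9$.

For $\gamma=\min\{\gamma_0,\ c'k/((n+m)\ell)\}$ with $c'$ small, this contradicts (F4). Hence $\varepsilon^\star\ge c\gamma$.

**Third term.** Take $\gamma=\gamma_0$ and put

$$
y=\frac{k\ell}n,\qquad \bar y=\max\{1,y\},\qquad D=\Big\lceil\frac{8\ell}{\log(e\bar y)}\Big\rceil,\qquad \eta^2=c_1\min\{1,y\}.
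$$

Use a uniform block on $k'$ values with $s(x)=s^*(1-\eta\zeta_x)$. The $\zeta_x$ are independent, and are drawn either all from $\pi_0$ or all from $\pi_1$ of Lemma B.1. For small $c_1$ we have $s\in(0,1)$. Set

$$
\alpha_1=\eta\,\mathbb E_{\pi_1}\zeta_+,\qquad \alpha_2=\eta^2\big(\mathbb E_{\pi_1}\zeta_+^2-E_D/2\big).
$$

With probability $1-o(1)$, the block averages of $\zeta_+$ and $\zeta_+^2$ are within $k^{-1/3}$ of their means. Since $E_D\ge c/\ell^2$, case (i) then holds under $\pi_1$, and case (ii) holds under $\pi_0$ with $\delta=\eta^2E_D/4$.

It remains to show that the two mixtures cannot be distinguished. Their feature distributions agree, so unlabelled data are irrelevant. Give the auditor $\mathrm{Poi}(10n)$ labelled examples from group $g$, which is at least $n$ with probability $0.99$. At each block value, the counts of the two labels are independent $\mathrm{Poi}(\lambda s)$ and $\mathrm{Poi}(\lambda(1-s))$, where $\lambda=10n\gamma_0/k'$.

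Let $\mathcal L_\zeta$ be the likelihood ratio of these counts against $\zeta=0$. Under $\zeta=0$,

$$
\mathbb E[\mathcal L_\zeta\mathcal L_{\zeta'}]=e^{\Lambda\zeta\zeta'},\qquad \Lambda=\frac{\lambda\eta^2s^*}{1-s^*}\le\frac{\ell}{e^2\bar y},
$$

where the inequality holds for small $c_1$. Expand the exponential and cancel the matched moments. The total variation distance at one value satisfies

$$
\mathrm{TV}^2\le\tfrac14\big\|\mathbb E_{\pi_1}\mathcal L_\zeta-\mathbb E_{\pi_0}\mathcal L_\zeta\big\|_2^2\le\sum_{j>D}\frac{\Lambda^j}{j!}\le\sum_{j>D}\Big(\frac{e\Lambda}D\Big)^j\le(e\bar y)^{-D/2}\le k^{-4}.
$$

Here we used $e\Lambda/D\le\log(e\bar y)/(8e\bar y)\le(e\bar y)^{-1/2}/8$. The values are independent, so the full laws are within $1/k$ in total variation. This rules out the test, and

$$
\varepsilon^\star\ge c\eta^2/D^2\ge c\min\{1,\psi(y)/\ell^2\}. \qquad∎
$$

### B.3 Proof of Theorem 3.2: Upper Bound

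The first lemma handles values with few labels. Its degree $d$ in $s$ may be much smaller than its degree $D$ in the mass variable $z$.

**Lemma B.3.** *For regular $\phi$, $D\ge1$ and $0\le d\le D$, there is a polynomial*

$$
R(z,s)=\sum_{0\le j\le d,\ j\le i\le D}c_{ij}z^is^j
$$

*with $\sum|c_{ij}|\le C36^D$ and, on $[0,1]^2$,*

$$
|R(z,s)-z\phi(s)|\le C\big(D^{-2}+z(d+1)^{-2}\big).
$$

*Proof.* In polar coordinates $(\varrho,\vartheta)$ on the plane, let $F=\varrho^2\phi(\cos^2\vartheta)$. Its gradient is homogeneous of degree one and Lipschitz on the unit circle, hence globally Lipschitz. By (F1), some polynomial of total degree at most $D$ is within $C/D^2$ of $F$ on the unit disc.

Average this polynomial over rotations, weighted by the Jackson kernel of degree $d$. The result has total degree at most $D$ and angular frequencies at most $d$. The kernel is even, so the same averaging changes $F$ by at most $C\varrho^2/(d+1)^2$.

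Next average over the reflections in the two axes, which preserve $F$. What remains is a linear combination of the functions $\varrho^{2i}\cos(2j\vartheta)$ with $j\le i\le D$ and $j\le d$. For $z=\varrho^2$ and $s=\cos^2\vartheta$, these equal $z^iT_j(2s-1)$. This gives the stated form and error. The coefficient bound is (F2). ∎

The second lemma handles values with many labels.

**Lemma B.4.** *Let $\phi$ be regular, $D\ge2$ and $w\ge1$. Take $2Dw$ independent $\mathrm{Bernoulli}(s)$ labels, and let $\bar Y$ be the mean of the last $Dw$. There is a statistic*

$$
\Gamma=\phi(s)+\phi'(s)(\bar Y-s)+\mathcal R,\qquad |\mathbb E\mathcal R|\le\frac C{wD^2},\qquad \mathbb E\mathcal R^2\le\frac{C36^D}{w^2}.
$$

*Proof.* Let $\hat s$ be the mean of the first $Dw$ labels. Put $\eta=2/\sqrt w$ and $z=(s-\hat s)/\eta$. Hoeffding's inequality gives $\Pr(|z|>x)\le2e^{-8Dx^2}$, so $\mathbb Ee^{4Dz^2}\le3$. Define

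$$
H(x)=\phi(\hat s+\eta x)-\phi(\hat s)-\phi'(\hat s)\eta x .
$$

Then $|H(x)|\le C\eta^2x^2$. By (F1) and (F2), there is $P(x)=\sum_{j\le D}c_jx^j$ within $C\eta^2/D^2$ of $H$ on $[-1,1]$, with $\sum|c_j|\le C\eta^26^D$.

Split the last $Dw$ labels into $D$ equal batches with means $\bar Y_i$, and put $Z_i=(\bar Y_i-\hat s)/\eta$. Given $\hat s$, the $Z_i$ are independent with mean $z$ and variance at most one. Set

$$
\Gamma=\phi(\hat s)+\phi'(\hat s)(\bar Y-\hat s)+\sum_jc_jZ_1\cdots Z_j .
$$

Then

$$
\mathcal R=\sum_jc_jZ_1\cdots Z_j-H(z)+\big(\phi'(\hat s)-\phi'(s)\big)(\bar Y-s),
$$

and $\mathbb E\mathcal R=\mathbb E[P(z)-H(z)]$. For $|z|>1$ we have $|P(z)-H(z)|\le C\eta^2(6|z|)^D\le C\eta^2e^{2Dz^2}$. This event therefore contributes at most $C\eta^2e^{-2D}$, which proves the first bound.

The second bound follows from the triangle inequality in $L^2$, since $\mathbb E(Z_1\cdots Z_j)^2\le\mathbb E(1+z^2)^D\le3$ and the other two terms have $L^2$ norm at most $C\eta^2$. ∎

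**Reductions.** By padding the feature space, we may assume that $k$ is large. We may also assume $\epsilon\le1$ and $n\ge k^{2/3}$, since otherwise $\epsilon\ge1/36$ and $\hat v=1$ suffices. If $m=\infty$, simulate $nk$ unlabelled examples.

Let $\mathcal F$ contain $1$, $s$, $s^2$, and the functions $(1-\theta s)_+^2$ for $\theta$ in a grid on $[\rho/2,\kappa^{-2}]$ of mesh at most $\sqrt\epsilon$. These functions are regular, and we can take $|\mathcal F|\le C\epsilon^{-1/2}$.

Fix a group and one decision region $A$. We will estimate all the sums

$$
\sum_{x\in A}p_x\phi(s_x),\qquad\phi\in\mathcal F,
$$

simultaneously within $C\epsilon$, with probability $0.98$.

This suffices. Linear interpolation in $\theta$ adds error at most $C\epsilon$, so we obtain $J$ within $C\epsilon$ on $\mathcal K$, and likewise its version with $1-t$. Lemma 3.1(3) then estimates $v$ within $C\epsilon$, with probability $0.92$. Adding $C\epsilon$ gives the certificate.

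Split and Poissonize the data, which changes sample sizes and (1) only by constant factors. We obtain, independently at each value, two feature counts $U',U\sim\mathrm{Poi}(Mp)$ and $\mathrm{Poi}(np)$ labels, where $M\asymp n+m$ and $M\ge n$. Put

$$
\hat p=U'/M,\qquad \bar p=2\max\{\hat p,\ 100\ell/M\},\qquad D=\lceil\ell/200\rceil .
$$

Call a value *sparse* if $\hat p\le100\ell/n$, and *dense* otherwise. By (F3), with probability $1-O(1/k)$, every value satisfies $p\le\bar p\le4p+200\ell/M$ and every dense value satisfies $\hat p/2\le p\le2\hat p$. Condition on counts $U'$ for which this holds.

**Sparse values.** Put $y=200\ell/(n\bar p)\ge1$ and $d=\lfloor D/\log(ey)\rfloor$. Let $V\sim\mathrm{Poi}(nps)$ count the positive labels. With the coefficients of Lemma B.3, estimate $p\phi(s)$ by

$$
\bar p\sum_{i,j}c_{ij}\,\frac{(U)_{i-j}}{(M\bar p)^{i-j}}\,\frac{(V)_j}{(n\bar p)^j}.
$$

Its mean is $\bar pR(p/\bar p,s)$. Since $1\le y\le200\ell/(np)$, its bias is at most

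$$
C\,\frac{\bar p+p\log^2(ey)}{D^2}\le\frac C{M\ell}+\frac{C\,p\,\psi(\ell/(np))}{\ell^2}, \tag{4}
$$

where the last term is read as zero if $p=0$. By (F3), the two normalized factorials have second moments at most $2^D$ and $(1+y)^d\le e^D$. The variance is therefore at most

$$
C\bar p^{\,2}\,36^{2D}(2e)^D\le Ck^{1/10}/n^2. \tag{5}
$$

**Dense values.** Put $w=\lfloor n\hat p/(8D)\rfloor\asymp np/D$. Since $2Dw\le np/2$ and $np\ge50\ell$, all dense values have at least $2Dw$ labels, except with probability $O(1/k)$. We may thus analyze the estimator as though these labels were always available.

Estimate $p\phi(s)$ by $(U/M)\Gamma$, with $\Gamma$ from Lemma B.4. The error is

$$
\xi\,\phi(s)+\xi'\phi'(s)+\frac UM\mathcal R,\qquad \xi=\frac UM-p,\quad \xi'=\frac UM(\bar Y-s).
$$

We have $\mathbb E(U/M)^2\le2p^2$. The last error term has mean at most $C/(n\ell)$ in absolute value, which is bounded by the right side of (4). Its variance is bounded by the right side of (5).

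The variables $\xi_x$ are centered, independent across $x$, and do not depend on $\phi$. Their variances are at most $Cp_x/n$. Writing $\phi(s)=\phi(0)+\int_0^1\phi'(a)\mathbf 1\{s>a\}\,da$ gives

$$
\mathbb E\max_{\phi\in\mathcal F}\Big|\sum_x\xi_x\phi(s_x)\Big|\le C\,\mathbb E\Big|\sum_x\xi_x\Big|+C\int_0^1\mathbb E\Big|\sum_{x:\,s_x>a}\xi_x\Big|\,da\le\frac C{\sqrt n}.
$$

The same argument applies to $\sum_x\xi_x'\phi'(s_x)$, because $\phi'$ is Lipschitz. By Markov's inequality, both maxima are at most $C/\sqrt n$ with probability $0.99$.

**Summing the remaining errors.** By (4) and Jensen's inequality, their total bias is at most

$$
\frac{Ck}{M\ell}+\frac{C\,\psi(k\ell/n)}{\ell^2}\le C\epsilon .
$$

They are independent across values, so their total variance is at most $Ck^{1.1}/n^2$. By Chebyshev's inequality and a union bound over $\mathcal F$, the probability that any of the sums deviates from its mean by more than $\epsilon$ is at most

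$$
\frac{Ck^{1.1}}{n^2\epsilon^{5/2}}.
$$

If $n\le k\ell$, then $\epsilon\ge c/\ell^2$ and $n\ge k^{2/3}$, so this tends to zero as $k\to\infty$. If $n>k\ell$, then $\epsilon^{5/2}\ge c\,(k/(n\ell))^{3/2}n^{-1/2}$, so it is at most $C\ell^{3/2}k^{-0.4}$. For large $k$, the total failure probability is below $0.02$. ∎

### B.4 Proof of Theorem 4.2

*Part 1.* Poissonize, and let $V_x\sim\mathrm{Poi}(np_xs_x)$ count the positive labels. Moments of order zero are known. For $1\le j\le L$ and a decision region $A$, estimate $\sum_{x\in A}p_xs_x^j$ by

$$
\sum_{x\in A:\ p_x\ge\eta/k}p_x\,\frac{(V_x)_j}{(np_x)^j}.
$$

The bias is at most $\eta$. By (F3), the variance is at most

$$
C_L\sum_{p_x\ge\eta/k}p_x^2\big((np_x)^{-1}+(np_x)^{-L}\big)\le C_L\Big(\frac1n+\frac{(k/\eta)^{L-1}}{n^L}\Big).
$$

Let $\eta\to0$ slowly. There is then a deterministic $\delta_k\to0$ such that all estimates are within $\delta_k$ of the truth with probability $1-o(1)$, uniformly over sources.

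Output the largest $v(\nu)$ over admissible profiles whose moments are within $\delta_k$ of the estimates. Output $1$ if there is no such profile, or if $k$ is too small for the coverage to reach $0.9$. This certificate is valid. On the event that the estimates are accurate, every weak limit point of the candidate profiles satisfies $\nu\sim_L\mu$. Compactness and the continuity of $v$ give $\hat v\le v_L(\mu)+o(1)$.

*Part 2.* Choose $\nu\sim_L\mu$ with $v(\nu)=v_L(\mu)$. Build a random source from either profile as follows. In each group, spread the mass of each decision region uniformly over its $k$ values. Draw each $s(x)$ independently from the profile's conditional law of $s$ given $t=t(x)$.

The two constructions have the same feature distributions. Their profiles tend in probability to $\mu$ and $\nu$ respectively, so both are admissible with probability $1-o(1)$.

Some value occurs more than $L$ times in a group's labelled sample with probability at most $2n^{L+1}/k^L=o(1)$. Otherwise, given the features, the probability of any label sequence is a product of expectations of polynomials in $s$ of degree at most $L$. These agree in the two constructions. The laws of the data are therefore within $o(1)$ in total variation.

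Under the construction from $\nu$, validity gives $\hat v\ge v_L(\mu)-o(1)$ with probability at least $0.9-o(1)$. The same then holds under the construction from $\mu$. By averaging, it holds for some admissible realization whose profile is within $o(1)$ of $\mu$. ∎

### B.5 Proof of Proposition 4.3

Let $\mu^\circ$ be the pair of laws of $(t(X),Y)$, viewed as a profile with $s\in\{0,1\}$. Then $\mu^\circ\sim_1\mu$.

Replacing a joint reweighting by its conditional expectation given $(t,Y)$ preserves the true positive rate and does not increase the variance. So the supremum over joint shifts equals $v(\mu^\circ)$. Every $\nu\sim_1\mu$ has $\nu^\circ=\mu^\circ$, and covariate shifts are joint shifts. Hence $v(\nu)\le v(\mu^\circ)$, which proves $v_1(\mu)=v(\mu^\circ)$.

For the formula, consider a target with base rate $q'$ and true positive rate $\beta'$. Put $x=(\beta'-\beta)^2/(\beta(1-\beta))$. The smallest second moment of a reweighting that produces these rates is

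$$
\frac{q'^2}{q}(1+x)+\frac{(1-q')^2}{1-q},
$$

where $q'=1$ is forced and the last term is omitted if $q=1$. The minimum over $q'$ is $\big(1-qx/(1+x)\big)^{-1}$. This is at most $1+B$ exactly when

$$
x\le\frac{\rho}{q-\rho}=\frac B{q-B(1-q)}.
$$

Since $q\beta>\rho$ and $q(1-\beta)>\rho$, both endpoints in (2) lie in $(0,1)$. They are therefore attained by nonnegative weights. ∎

### B.6 Proof of Proposition 4.4

Let $\nu\sim_L\mu$. By (F1), the integrands of $J$ are within $C/L^2$ of polynomials in $s$ of degree at most $L$. So $|J_\nu-J_\mu|\le C/L^2$ on $\mathcal K$, and Lemma 3.1(3) gives $|v(\nu)-v(\mu)|\le C/L^2$.

For the lower bound, take $\pi_0,\pi_1$ from Lemma B.1 with $D=L$. Use blocks in which $s=s^*(1-\eta\zeta)$, where $\zeta\sim\pi_i$ and $\eta$ is a small constant. Apply Lemma B.2 with $\gamma=\gamma_0$ and with $\alpha_1,\alpha_2$ as in the argument for the third term. The two profiles agree through order $L$. One satisfies (i), and the other satisfies (ii) with $\delta=\eta^2E_L/2$. Their values of $v$ differ by at least $c/L^2$.

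Finally, allow signed weights. The attainable pairs $(\mathbb E[\omega st],\mathbb E[\omega s])$ then form a possibly degenerate ellipse, determined by the mean and covariance of $(st,s)$. The denominators stay positive, because (3) did not use $\omega\ge0$. The resulting bound is the same for all $\nu\sim_2\mu$ and is at least each $v(\nu)$. It is therefore at least $v_2(\mu)$. ∎

### B.7 Proof of Theorem 5.1

Choose nested finite partitions of $\mathcal X$ that refine the two decision regions and generate the Borel sets. Because the feature distributions are atomless, we may require the largest cell mass $\delta$ in either group to tend to zero. In each group, let $\bar s$ be the cell average of $s$. Martingale convergence gives $\mathbb E|\bar s-s|\to0$.

Build a random source with the feature distributions of $\mathcal S$. Independently for each cell and group, draw one $\mathrm{Bernoulli}(\bar s)$ label and assign it to the whole cell. The masses of the events $\{t=i,Y=1\}$ have the same means as under $\mathcal S$, and variances at most $\delta$. So the random profile tends in probability to the profile $\mu^\circ$ of Section B.5. The random source is admissible with probability tending to one, and its supremal disparity tends in probability to $v_1(\mathcal S)$.

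Unless two labelled examples from one group share a cell, the labels are conditionally independent $\mathrm{Bernoulli}(\bar s(X))$ variables. The law of the data therefore differs from its law under $\mathcal S$ by at most

$$
2n^2\delta+n\,\mathbb E_g|\bar s-s|+n\,\mathbb E_h|\bar s-s|
$$

in total variation, and this tends to zero.

Validity for the random sources now gives $\Pr_{\mathcal S}(\hat v\ge v_1(\mathcal S)-\eta)\ge0.9$ for every $\eta>0$. Let $\eta\downarrow0$. ∎
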